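# Bearing-only Formation Tracking of Constant-Velocity Leaders by Nonholonomic Agents without a Compass or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter shows that the motion of a formation can replace the common orientation used in bearing-only formation tracking. We consider nonholonomic point agents with undirected sensing, in the plane or in space with a known vertical. The leaders share an unknown constant velocity with nonzero horizontal part, and the desired bearings are specified relative to their direction of travel. Each follower senses only the sum of its bearing vectors, in its own frame, and never communicates. A switching protocol, which needs clocks of equal rate but no tuning, achieves every bearing localizable target formation from every initial state. Agents are allowed to coincide during the transient. A time-invariant protocol converges semiglobally and exponentially when one gain is small enough. In a planar example, no fixed equilibrium of a smooth time-invariant compass-free controller is exponentially stable at all formation scales.

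## I. Introduction

Bearing-only formation control is attractive because directions can be measured passively. Tracking laws for constant-velocity leaders are known for integrator agents [2], [3] and, using bearing rates, for Euler–Lagrange agents [4]. Tran and Kim [1] treated nonholonomic followers that neither know the leaders' velocity nor communicate. All these laws compare measured and desired bearings in a common frame, so every follower needs a compass. Compass errors are known to distort a formation and make it drift [5].

Existing ways to remove the compass need other resources. Frames can be aligned or estimated through relative orientations or communication [6]–[8]. The recent almost global law in [9] uses displacements and exchanges scalars. Angle-based laws need no common frame, but are local [10] or use displacements on triangularly rigid formations [11]. Moreover, the angles seen by the followers may fail to determine a formation that its bearings do determine (Remark 1). To our knowledge, no earlier law achieves global bearing-only tracking on general graphs without a compass, relative orientations or communication.

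Our starting point is that the followers in [1] end up moving in the same direction. As in navigation by course over ground, a follower that stays with the group can read this direction from its own path. The argument is circular, however. Followers with wrong orientation estimates may leave the group, their paths then mislead them, and their bearings do not show how far away they are.

As the first contribution, we break this circle (Theorem 1). A time average of the bearings actually measured is consistent across the network, whatever the frames. Tracking a slightly shrunk average therefore restores cohesion, while hardly disturbing a formation that is already correct. With undirected sensing and leaders moving at a constant velocity, this gives global convergence for every bearing localizable formation, a condition needed even with compasses. Neighbor identities and the no-collision hypothesis of [1] are not used. Secondly, we give a time-invariant protocol with semiglobal exponential convergence (Theorem 2). Thirdly, we show that losing the compass has a cost for smooth time-invariant controllers (Theorem 3).

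The inner control loop and its Lyapunov function are taken from [1]. Bearing sums as gradients of a total length appear in [2], [12], and doubling schedules are a standard device.

Section II formulates the problem. Sections III and IV present the two protocols, Section V gives the example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm on the time interval under discussion. We identify $\mathbb R^2$ with $\mathbb C$ and with the horizontal plane of $\mathbb R^3$. The horizontal part of $x$ is $\pi x\in\mathbb C$. For $c\in\mathbb C$, the map $R(c)$ multiplies the horizontal part by $c$ and fixes the vertical part. A vector without an agent index is stacked over the followers. The letters $c,C$ in estimates denote positive constants that may change from line to line and may depend on the target formation, the leaders' velocity and the gains $k_1,k_2$.

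### A. Graph theory

The sensing graph is undirected, with leaders $\mathcal V_l$, followers $\mathcal V_f$ and neighbor sets $\mathcal N_i$. Edges between two leaders are discarded. The others are oriented arbitrarily and indexed by $\ell$. Let $H$ be the Kronecker product of the follower columns of the incidence matrix with $I_d$.

### B. Problem formulation

The agents move in $\mathbb R^d$, $d=2$ or $3$, according to
$$\dot p_i=u_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad |h_i|=1. \tag{1}$$
The target positions $p_i^*(t)=p_i^*(0)+v_ct$ are distinct, and the leaders follow them exactly. Write $v_c=u_ch_c$ with $u_c=|v_c|$, and let $q_i=p_i-p_i^*$ for $i\in\mathcal V_f$.

For $\ell=(i,j)$, let $z_\ell=p_j-p_i$ and $g_\ell=g_{ij}=-g_{ji}=z_\ell/|z_\ell|$. Stars denote target values, so $z=z^*+Hq$. The *bearing sums* $y_i=\sum_{j\in\mathcal N_i}g_{ij}$ and $s_i^*=\sum_{j\in\mathcal N_i}g^*_{ij}$ satisfy
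$$y=-H^\top g,\qquad s^*=-H^\top g^*. \tag{2}$$
Put $P_\ell=I_d-g_\ell^*g_\ell^{*\top}$ and $\mathcal B_{ff}=H^\top\mathrm{blkdiag}(P_\ell)H$.

**Assumption 1.** The target formation is bearing localizable [13], i.e., $\mathcal B_{ff}$ is positive definite.

This holds under the hypothesis of [1], namely infinitesimal bearing rigidity with at least two leaders.

**Assumption 2.** $\pi v_c\neq0$.

The *course frame* has its first axis along $\pi v_c$ and, if $d=3$, its third axis vertical. The desired bearings are specified in this frame, and we use it throughout the analysis.

Follower $i$ stores the $d$ coordinates of $s_i^*$, but does not know how the course frame is oriented. It works in a fixed *private frame*, which differs from the course frame by an arbitrary unknown rotation about the vertical. In this frame it knows $h_i$ and measures $y_i$. In the plane, integrating its own input $\omega_i$ provides such a frame. It knows nothing else about the graph, the scale or $v_c$.

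Agents may coincide. A *solution* is an absolutely continuous trajectory satisfying the equations almost everywhere, where $g_\ell$ is any measurable function with $|g_\ell|\le1$ while $z_\ell=0$. This includes all collision-free solutions and all Filippov solutions. The right-hand sides below are continuous in the state, affine in $g$ and of linear growth. Hence solutions exist and extend to all $t\ge0$ [14, §7]. Our results hold for every solution.

**Problem 1.** Under Assumptions 1 and 2, design $(u_i,\omega_i)$ from the information above so that $q(t)\to0$.

**Remark 1.** Neither assumption can be omitted. If $\mathcal B_{ff}x=0$ with $x\ne0$, shifting the followers' targets by a small multiple of $x$ preserves all desired bearings. Next, take one follower and two leaders at rest. All points of a circular arc joining the leaders see them under the same angle. These targets have identical desired bearings in suitably rotated frames, so a follower without a compass cannot distinguish them.

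## III. Global Formation Tracking Control

### A. Proposed control protocol

Each follower runs the law of [1], with its desired bearing sum replaced by an adjustable vector $s_i$:
$$\begin{aligned}
r_i&=y_i-s_i,& u_i&=h_i^\top(k_1r_i+\xi_i),\\
\dot\xi_i&=r_i^\parallel-\xi_i^\perp,& \omega_i&=k_2\,h_i\times(r_i+\xi_i).
\end{aligned}\tag{3}$$
Here $k_1,k_2>0$, and $\parallel$, $\perp$ denote the components along and orthogonal to $h_i$. Define
$$\sigma_i(w)=R\!\left(\frac{\pi w}{\max\{1,|\pi w|\}}\right)s_i^*. \tag{4}$$
This map commutes with rotations about the vertical, as does (3). All our protocols can therefore be executed in the private frames.

We shall use the estimate
$$|\sigma_i(\rho v_c+x)-s_i^*|\le C|x|/\rho\qquad\text{if } a:=\rho|\pi v_c|\ge1. \tag{5}$$
For $a\le2$, it holds because projection onto the unit disc is nonexpansive. For $|x|\ge a/2$, it holds because $\sigma_i$ is bounded. Otherwise $|a+\pi x|\ge1$, and the direction of $a+\pi x$ is within $2|x|/a$ of $1$.

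For $k\ge1$, let
$$T_k=2^k,\qquad A_k=T_k^{1/4},\qquad \epsilon_k=T_k^{-1/5},$$
and set $a_1=0$, $b_k=a_k+A_k$, $a_{k+1}=b_k+T_k$. The clock of follower $i$ lags by an unknown constant $\theta_i\ge0$. The follower integrates $\dot w_i=u_ih_i$ and keeps $s_i$ constant except for two updates per cycle:
$$\begin{aligned}
&\text{steer, at } t=a_k+\theta_i: && s_i\leftarrow\sigma_i(w_i),\\
&\text{hold, at } t=b_k+\theta_i: && s_i\leftarrow\frac{1-\epsilon_k}{A_k}\int_{t-A_k}^{t}y_i .
\end{aligned}\tag{6}$$
The initial values of $\xi_i,w_i,s_i$ are arbitrary.

### B. Stability analysis

By Assumption 1, $H$ is injective. Define the total edge length, a norm and its dual norm by
$$\Phi(q)=\sum_\ell|z_\ell|,\qquad N(x)=\sum_\ell|(Hx)_\ell|,\qquad \|s\|_*=\max_{N(x)\le1}\langle s,x\rangle .$$
Clearly $|\Phi(q)-N(q)|\le\Phi(0)$. Part (iii) of the next lemma is essentially due to [2].

**Lemma 1.** Under Assumption 1, the following hold.

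(i) $\|y\|_*\le1$ and $\|s^*\|_*<1$.

(ii) $\Phi(q)-\Phi(0)+\langle y,q\rangle\le0$.

(iii) $\Phi(q)-\Phi(0)+\langle s^*,q\rangle\ge c|q|^2/(1+|q|)$.

(iv) Along every solution, $\dot\Phi=-\langle y,\dot q\rangle$ almost everywhere.

*Proof.* (i) By (2), $\langle y,x\rangle=-\sum_\ell\langle g_\ell,(Hx)_\ell\rangle\le N(x)$. For $g=g^*$, equality forces $P_\ell(Hx)_\ell=0$ for all $\ell$, and hence $x=0$. Compactness gives the strict bound.

(ii) We have $\langle y,q\rangle=-\Phi(q)+\langle g,z^*\rangle$ and $\langle g,z^*\rangle\le\Phi(0)$.

(iii) The left side equals $\sum_\ell(|z_\ell|-\langle g_\ell^*,z_\ell\rangle)$. Now use
$$|P_\ell z_\ell|^2\le2|z_\ell|\big(|z_\ell|-\langle g^*_\ell,z_\ell\rangle\big),\qquad \sum_\ell|P_\ell z_\ell|^2=q^\top\mathcal B_{ff}q.$$

(iv) We have $\frac{d}{dt}|z_\ell|=\langle g_\ell,\dot z_\ell\rangle$ where $z_\ell\ne0$. Both sides vanish almost everywhere on $\{z_\ell=0\}$. ∎

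Let $\tilde\xi_i=\xi_i-v_c$, $\tilde s=s-s^*$ and $m=\xi+h/k_2$. Define
$$\begin{aligned}
S&=\tfrac12|\tilde\xi|^2+\frac{u_c}{2k_2}\sum_{i\in\mathcal V_f}|h_i-h_c|^2,& D&=k_1|r^\parallel|^2+|\xi^\perp|^2,\\
V&=\Phi(q)-\Phi(0)+\langle s,q\rangle+S,& E&=V+2\Phi(0)+1 .
\end{aligned}$$
Then
$$(1-\|s\|_*)N(q)+S+1\le E\le N(q)+\langle s,q\rangle+S+C. \tag{7}$$

**Lemma 2.** Under (3), almost everywhere on intervals where $s$ is absolutely continuous,
$$|\dot\xi|+|\dot q-\tilde\xi|\le C\sqrt D, \tag{8}$$
$$\dot m=y-s, \tag{9}$$
$$\dot V=-D+\langle\dot s,q\rangle. \tag{10}$$
A jump $\Delta s$ changes $V$ by $\langle\Delta s,q\rangle$.

*Proof.* From (1) and (3),
$$\dot q=\tilde\xi+k_1r^\parallel-\xi^\perp,\qquad \dot h=k_2(r^\perp+\xi^\perp).$$
These give (8) and (9). Since $\langle h_i,\dot h_i\rangle=0$,
$$\dot S=\langle\xi,r^\parallel\rangle-|\xi^\perp|^2-\sum_i\langle v_c,r_i\rangle=\langle r,\dot q\rangle-D.$$
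Lemma 1(iv) now gives (10). ∎

Thus, despite the nonholonomic constraint, $m_i$ behaves as a momentum driven by the force $r_i$. The next lemma uses this to bound the time needed to regain cohesion.

**Lemma 3.** There is a constant $C_0$ with the following property. Suppose that $s$ is constant on $[t_0,t_1]$ and $\|s\|_*\le1-\mu$ for some $\mu\in(0,1]$. If $t_1-t_0\ge C_0E(t_0)/\mu^2$, then $E(t_1)\le C_0$.

*Proof.* Let $E_0=E(t_0)\ge1$. By (7) and (10), $E$ is nonincreasing and
$$|q|\le CE_0/\mu,\qquad |\tilde\xi|+|m|\le C\sqrt{E_0},\qquad \textstyle\int D\le E_0 .$$
Since $r$ is bounded, $|\dot q|\le C(1+|\tilde\xi|)$. Using (8), (9) and Lemma 1(ii), we get
$$\begin{aligned}
\tfrac{d}{dt}\langle q,\tilde\xi\rangle&\ge\tfrac12|\tilde\xi|^2-CD-C|q|\sqrt D,\\
\tfrac{d}{dt}\langle q,m\rangle&\le\langle\dot q,m\rangle+S-V\le C(1+|\tilde\xi|^2)-E .
\end{aligned}$$
Integrate over $[t_0,t_0+T]$, where $1\le T\le t_1-t_0$. The first inequality and Cauchy–Schwarz give $\int|\tilde\xi|^2\le CE_0^{3/2}\sqrt T/\mu$. The second then gives, for some $C_1\ge1$,
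$$E(t_0+T)\le\frac1T\int E\le C_1+\frac{C_1E_0^{3/2}}{\mu\sqrt T}.$$
If $E_0\ge4C_1$, the energy is therefore halved within time $16C_1^2E_0/\mu^2$. Repeating this and summing the times proves the claim with $C_0=32C_1^2$. ∎

Let $\mathcal A$ be the finite set of states $(q,\xi,h)$ with $q=0$, $\xi_i=v_c$ and $h_i=\pm h_c$. Both signs must be included, since a follower can track in reverse. Let $e$ be the distance from $(q,\xi,h)$ to $\mathcal A$.

**Lemma 4.** For each $M>0$ there are $\tau,C>0$ such that, if $|q|,|\xi|,|s|\le M$ on $I=[t_0,t_0+\tau]$, then
$$\max_I e^2\le C\int_I\big(D+|\tilde s|^2\big). \tag{11}$$
Consequently, on any interval of length at least $\tau$ where these bounds hold,
$$c\|e\|_2^2\le\int D+\|\tilde s\|_2^2. \tag{12}$$

*Proof.* Take $\tau=8M/u_c$, and let $\delta^2$ be the integral in (11). Since $e$ is bounded, we may assume that $\delta$ is below a small threshold depending on $M$. By (8), on $I$,
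$$|\xi(t)-\xi(t_0)|+|q(t)-q(t_0)-(t-t_0)\tilde\xi(t_0)|\le C\delta. \tag{13}$$
Hence $|\tilde\xi|\le2M/\tau+C\delta\le u_c/2$, so $|\xi_i|\ge u_c/2$.

The function $\xi^\perp$ has a bounded Lipschitz constant and $L^2$ norm at most $\delta$. Thus $|\xi_i^\perp|\le u_c/4$ on $I$ for small $\delta$, and $\langle h_i,\xi_i\rangle$ keeps its sign. With that sign,
$$\big|h_i\mp\xi_i/|\xi_i|\big|\le C|\xi_i^\perp|. \tag{14}$$
By (13) and (14), $\|m-m^0\|_2\le C\delta$ for a constant vector $m^0$.

Let $Q=\max_I|q|$. By (8) and (13), $\max_I|\tilde\xi|+\|\dot q\|_2\le C(Q+\delta)$. Lemma 1(ii), (iii) and (9) give
$$c|q|^2\le\langle s^*-y,q\rangle=-\langle\dot m+\tilde s,q\rangle .$$
Multiply by $\phi(t)=(t-t_0)(t_0+\tau-t)$ and integrate by parts:
$$c\int_I\phi|q|^2\le\int_I\langle m-m^0,\dot\phi q+\phi\dot q\rangle+C\delta Q\le C\delta(Q+\delta).$$
By (13), $q$ is within $C\delta$ of an affine function. All norms on affine functions are equivalent, so $Q^2\le C\int_I\phi|q|^2+C\delta^2$. It follows that $Q+\max_I|\tilde\xi|\le C\delta$.

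For small $\delta$, the bearings are then smooth functions of $q$, and $|y-s^*|\le C\delta$. Hence $\|\dot h\|_2\le C\delta$. Applying (14) at a time when $|\xi^\perp|\le C\delta$ yields $|h_i\mp h_c|\le C\delta$ throughout $I$. This proves (11).

To obtain (12), cover the interval by windows of length $\tau$ that overlap at most twice. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For all gains $k_1,k_2>0$, private frames, clock offsets and initial states, every solution of (1), (3), (6) satisfies
$$|p_i-p_i^*|+|\dot p_i-v_c|+|\omega_i|=O(t^{-1/5})\qquad\text{as }t\to\infty$$
for all followers. In particular, the inputs are bounded along each solution, and no agents coincide after a finite time.

*Proof.* Constants may now depend on the solution, and $k$ is large. Both $y$ and $s$ are bounded, so $|\dot m|\le C$. With $\Theta=\max_i\theta_i$, put
$$I_k=[a_k,b_k+\Theta],\qquad J_k=[b_k+\Theta,a_{k+1}).$$
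On $J_k$, all followers hold and $s$ has a constant value $s^k$.

Let $\bar y^k$ be the mean of $y$ over $I_k$. By Lemma 1(i), $\|\bar y^k\|_*\le1$. Each follower's averaging window differs from $I_k$ by a set of length $\Theta$. Since $A_k\epsilon_k\to\infty$,
$$\|s^k-(1-\epsilon_k)\bar y^k\|_*\le C/A_k\le0.05\,\epsilon_k,\qquad \|s^k\|_*\le1-0.95\,\epsilon_k. \tag{15}$$

*Step 1: energy added by steering.* Let $X_k^2=E(b_k+\Theta)$. Since $E$ is nonincreasing on $J_k$, (7) gives
$$0.95\,\epsilon_kN(q)+S\le X_k^2\qquad\text{at }t=a_{k+1}. \tag{16}$$
On $I_{k+1}$, the vector $m$, and hence $\xi$, changes by at most $CA_{k+1}$. Thus $|\xi|+|\dot q|\le C(X_k+A_{k+1})$ there. Both $q$ and $S$ therefore oscillate by at most $CW$, where $W=A_{k+1}(X_k+A_{k+1})$.

Let $q'=q(b_{k+1}+\Theta)$. Lemma 1(ii) gives $N(q)+\langle y,q\rangle\le2\Phi(0)$ at almost all times. Replacing $q$ by $q'$ and averaging over $I_{k+1}$, we obtain
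$$N(q')+\langle\bar y^{k+1},q'\rangle\le CW .$$
Together with (7) and (15), this yields
$$X_{k+1}^2\le1.05\,\epsilon_{k+1}N(q')+S(b_{k+1}+\Theta)+CW .$$
Since $1.05\,\epsilon_{k+1}<0.95\,\epsilon_k$, (16) and the oscillation bounds give $X_{k+1}^2\le X_k^2+CW$. Hence $X_{k+1}\le X_k+CA_{k+1}$, and so $X_k\le CA_k$. This bound holds however wrong the steering values are.

*Step 2: cohesion.* We have $X_k^2/\epsilon_k^2\le CT_k^{9/10}$, whereas $J_k$ has length $T_k-\Theta$. By Lemma 3, $E\le C_0$ at the end of $J_k$. Therefore
$$|q|\le C/\epsilon_k,\quad|\xi|\le C\qquad\text{on }[a_{k+1},a_{k+1}+\Theta]. \tag{17}$$

*Step 3: orientation.* We have $w_i(t)=v_ct+q_i(t)+\text{const}$ and $a_{k+1}\ge T_k$. By (5) and (17), the steering values $\hat s^{k+1}$ of cycle $k+1$ satisfy
$$|\hat s^{k+1}-s^*|\le\frac{C}{\epsilon_kT_k}\le C\epsilon_k .$$
In particular, $\|\hat s^{k+1}\|_*<1$ by Lemma 1(i).

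On $[a_{k+1}+\Theta,b_{k+1})$ all followers steer. There, (7), (10) and (17) give $S\le E\le C/\epsilon_k$. Hence $|m|\le C\epsilon_k^{-1/2}$ on all of $I_{k+1}$.

By (9), the mean of $y_i$ over follower $i$'s steering interval equals $\hat s_i^{k+1}$ plus the increment of $m_i$ divided by $A_{k+1}$. Consequently,
$$|s^{k+1}-s^*|\le C\epsilon_k+\frac{C}{A_{k+1}}\max_{I_{k+1}}|m|\le CT_k^{-3/20}. \tag{18}$$
Thus $s(t)\to s^*$ with finite total variation.

*Step 4: convergence.* For large $t$ we have $\|s\|_*\le1-c$, so $|q|\le CE$ by (7). Each jump multiplies $E$ by at most $1+C|\Delta s|$, and $E$ is nonincreasing between jumps. Hence $E$, $q$ and $m$ are bounded, and $F(t):=\int_t^\infty D$ is finite.

Since $m$ is bounded, the first inequality in (18) improves to $|s^{k+1}-s^*|\le C\epsilon_k$. Put $\eta(t)=t^{-1/5}$. As $t$ is comparable to $T_k$ in cycle $k$, both $|\tilde s(t)|$ and the variation of $s$ on $[t,\infty)$ are at most $C\eta(t)$. Lemma 4 gives
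$$e(t)^2\le C\big(F(t)-F(t+\tau)+\eta(t)^2\big). \tag{19}$$
So $(q,\xi,h)$ converges to a point of $\mathcal A$, and $V$ has a limit $V_\infty$.

Near that point, $V-V_\infty\le Ce^2+|\tilde s|e$. By (19), $\sup_{[t,\infty)}e^2\le C(F(t)+\eta(t)^2)$. Integrating (10) over $[t,\infty)$, including the jumps, we find
$$F(t)\le Ce(t)^2+C\eta(t)\sqrt{F(t)+\eta(t)^2}.$$
By Young's inequality and (19),
$$F(t+\tau)\le\vartheta F(t)+C\eta(t)^2$$
for some $\vartheta\in(0,1)$. Therefore $F=O(t^{-2/5})$ and $e=O(t^{-1/5})$. Finally, $|\dot q|+|\omega|\le C(e+|\tilde s|)$ for large $t$. ∎

Theorem 1 asserts global convergence but not Lyapunov stability, since the holding updates perturb even an exact formation.

## IV. Time-invariant Formation Tracking Control

### A. Proposed control protocol

We keep (3) and replace the schedule (6) by two filters with gain $\varepsilon>0$:
$$\dot w_i=u_ih_i-\varepsilon w_i,\qquad \dot s_i=\varepsilon\big(\sigma_i(w_i)-s_i\big). \tag{20}$$
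The *target equilibria* are given by $(q,\xi,h)\in\mathcal A$, $w_i=v_c/\varepsilon$ and $s=s^*$. We require $\|s(0)\|_*\le1-\mu$ for some $\mu\in(0,1]$. By Lemma 1(i), the local choice $s_i(0)=(1-\mu)y_i(0)$ always meets this condition.

### B. Stability analysis

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and fix $M>0$ and $\mu\in(0,1]$. There is $\varepsilon_0>0$, depending also on the target formation, $v_c$, $k_1$ and $k_2$, such that the following hold for (1), (3), (20) whenever $0<\varepsilon\le\varepsilon_0$.

(a) Every solution with $|q(0)|,|\xi(0)|,|w(0)|\le M$ and $\|s(0)\|_*\le1-\mu$ converges exponentially to a target equilibrium. The initial headings and the private frames are arbitrary.

(b) The target equilibrium with $h_i=h_c$ for all $i$ is locally exponentially stable.

*Proof.* Decrease $\mu$ so that $\|s^*\|_*\le1-\mu$. Let $E_0$ bound $E(0)$ over the initial states in (a), and put $\bar E=(E_0+1)\exp(4/\mu)$.

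Choose $M'>M$ so that $E\le\bar E$ and $\|s\|_*\le1-\mu/2$ imply $|q|,|\xi|\le M'-1$. Enlarge $M'$ so that it bounds $|s(t)|$ for the solutions in (a), and bounds $|q|,|\xi|,|s|$ within distance $1$ of the target equilibria. Below, $c,C$ may depend on $M'$ but not on $\varepsilon$, which is taken small.

Let $\zeta_i=\sigma_i(w_i)-s_i^*$ and
$$(\mathcal Lf)(t)=\varepsilon\int_0^t\exp(-\varepsilon(t-t'))f(t')\,dt'.$$
Then $\|\mathcal Lf\|_2\le\|f\|_2$ and $|\mathcal Lf|\le\min\{\sup|f|,\sqrt\varepsilon\|f\|_2\}$. Solving (20) gives
$$\begin{aligned}
w_i&=\rho(t)v_c+\exp(-\varepsilon t)\big(w_i(0)-q_i(0)\big)+q_i-\mathcal Lq_i,\\
\tilde s&=\exp(-\varepsilon t)\tilde s(0)+\mathcal L\zeta,
\end{aligned}\tag{21}$$
where $\rho(t)=(1-\exp(-\varepsilon t))/\varepsilon\ge\frac12\min\{t,1/\varepsilon\}$.

*Step 1: convergence.* Consider an interval $[0,T]$ on which $|q|,|\xi|\le M'$. By (5), (21) and the boundedness of $\zeta$,
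$$|\zeta|\le\begin{cases}C/(1+t),&t\le1/\varepsilon,\\ C\varepsilon\big(\exp(-\varepsilon t)+|q|+|\mathcal Lq|\big),&t\ge1/\varepsilon.\end{cases}$$
Since $\dot s=\varepsilon(\zeta-\tilde s)$, it follows that
$$\|\zeta\|_2\le C+C\varepsilon\|q\|_2,\qquad \|\tilde s\|_2+\varepsilon^{-1}\|\dot s\|_2\le C\varepsilon^{-1/2}+C\varepsilon\|q\|_2 .$$
By (10), $\int D\le C+\|\dot s\|_2\|q\|_2$. Inserting these bounds into (12) gives
$$\|q\|_2^2\le C\varepsilon^{-1}+C\varepsilon^{1/2}\|q\|_2+C\varepsilon^2\|q\|_2^2,$$
which also holds trivially if $T<\tau$. For small $\varepsilon$, we conclude that
$$\|q\|_2\le C\varepsilon^{-1/2},\qquad\|\zeta\|_2\le C,\qquad|\mathcal L\zeta|\le C\sqrt\varepsilon. \tag{22}$$

By (21), $s$ stays within $C\sqrt\varepsilon$ of the segment from $s(0)$ to $s^*$. Hence $\|s\|_*\le1-\mu/2$ and $N(q)\le2E/\mu$. Also, by (10) and (21),
$$\dot E\le\varepsilon\exp(-\varepsilon t)\|\tilde s(0)\|_*N(q)+\varepsilon|\zeta-\mathcal L\zeta||q| . \tag{23}$$
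By (22), the last term has integral at most $C\sqrt\varepsilon\le1$. As $\|\tilde s(0)\|_*\le2$, Gronwall's inequality gives $E\le\bar E$.

Thus $|q|,|\xi|\le M'-1$ on $[0,T]$, and by continuity all these bounds hold on $[0,\infty)$. In particular, $D$ and $|\tilde s|^2$ are integrable, so $e\to0$ by (11). By (21), the solution converges to a target equilibrium.

*Step 2: a local estimate.* Fix a target equilibrium. Let $\chi$ be the distance of the full state from it, and let $V^*$ be the value of $V$ there. Consider any solution with $\chi\le1$ on $[t_0,t_1]$, where $t_1-t_0\ge\tau$.

Write $\chi_0=\chi(t_0)$ and $\tilde w_i=w_i-v_c/\varepsilon$, so that $\chi^2=e^2+|\tilde w|^2+|\tilde s|^2$. Let $K$ denote constants that may depend on $\varepsilon$. By (5), $|\zeta|\le C\varepsilon|\tilde w|$. Restarting (21) at $t_0$ gives
$$\begin{aligned}
\|\tilde w\|_2&\le K\chi_0+2\|e\|_2,\\
|\tilde w(t_1)|&\le K\chi_0+e(t_1)+\|e\|_2,\\
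\|\tilde s\|_2+\|\dot s\|_2+|\tilde s(t_1)|&\le K\chi_0+C\varepsilon\|e\|_2 .
\end{aligned}\tag{24}$$
By (10) and (12),
$$c\|e\|_2^2\le V(t_0)-V(t_1)+\|\dot s\|_2\|e\|_2+\|\tilde s\|_2^2 .$$
Moreover, $V(t_0)-V^*\le C\chi_0^2$. For small $\varepsilon$, (24) and Young's inequality yield
$$V(t_1)-V^*+c\|e\|_2^2\le K\chi_0^2. \tag{25}$$

*Step 3: exponential decay.* For a solution converging to this equilibrium, let $t_1\to\infty$ in (25) and use (24). Then $\int_{t_0}^\infty\chi^2\le K\chi(t_0)^2$ for all large $t_0$, so this integral decays exponentially. Since $\chi$ is Lipschitz, $\chi(t_0)^3\le K\int_{t_0}^\infty\chi^2$. This proves (a).

For (b), we have $V^*=0$, and $V\ge ce^2-C|\tilde s|^2$ when $\chi\le1$, by Lemma 1(iii). For small $\varepsilon$, (24) and (25) then give
$$\chi(t_1)^2+\|\chi\|_2^2\le K\chi_0^2 .$$
The vector field is smooth near the equilibrium, so this also holds for $t_1-t_0<\tau$ when $\chi_0$ is small. Such solutions therefore never reach $\chi=1$. Applying the inequality from each intermediate time gives $(t_1-t_0)\chi(t_1)^2\le K^2\chi_0^2$. Hence $\chi$ is halved in a fixed time, which proves (b). ∎

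**Remark 2.** Part (b) gives robustness to turns and gyroscope drift. In the plane, let the leaders form a rigid body whose reference point has speed $u_c$ and whose course turns at a rate of at most $\Omega$. Let the private frames also drift at rates of at most $\Omega$. In the moving course frame, this perturbs the closed loop by $O(\Omega)$ near the equilibrium. For fixed $\varepsilon$, small $\Omega$ and small initial errors, the tracking error is then ultimately $O(\Omega)$ [15, Lem. 9.2].

### C. Sufficient condition for collision avoidance

**Corollary 1.** Suppose that Assumptions 1 and 2 hold, and let $0<\kappa<\min_{i\ne j}|p_i^*-p_j^*|$. There is $\beta>0$ such that, under (3) and (20), the conditions
$$\varepsilon\le\beta,\qquad s(0)=y(0),\qquad w(0)=0,\qquad |q(0)|+S(0)\le\beta$$
imply $|p_i-p_j|\ge\kappa$ for all $i\ne j$ and $t\ge0$.

*Proof.* For small $\beta$, we have $|\tilde s(0)|+|V(0)|\le C\beta$. Thus Theorem 2 applies with fixed $M$ and $\mu$. By (21)–(23), $|\tilde s|\le C\sqrt\beta$ and $V\le C\sqrt\beta$ at all times. Since $|q|\le M'$, Lemma 1(iii) gives $|q|^2\le C\sqrt\beta$. The claim follows from $|p_i-p_j|\ge|p_i^*-p_j^*|-2|q|$. ∎

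## V. An Example

The gain bound in Theorem 2 depends on the formation, including its unknown scale. With compasses there is no such dependence. Indeed, if $s\equiv s^*$, then $V$ is comparable to $e^2$ near the equilibrium with $h_i=h_c$. Lemma 4 gives $V(t+\tau)\le(1-c)V(t)$ there, so the law of [1] is locally exponentially stable at every scale. We show that this property is lost without a compass.

In the plane, let follower $3$ travel ahead of leaders $1$ and $2$:
$$p_1^*-p_3^*=L(-1,1),\qquad p_2^*-p_3^*=L(-1,-1),\qquad v_c=(u_c,0),\quad u_c>0.$$
Let $\varphi=(\varphi_1,\varphi_2)$ be the bearing angles measured from the follower's heading. Consider any finite-dimensional controller
$$\dot x=f_0(x,\varphi),\qquad (u_3,\omega_3)=f_1(x,\varphi). \tag{26}$$
Protocol (3), (20) has this form when written in the body frame.

Let $\varphi^*$ be the value of $\varphi$ at $q=0$, $h_3=h_c$. It does not depend on $L$. Suppose that $f_0(x^*,\varphi^*)=0$ and $f_1(x^*,\varphi^*)=(u_c,0)$, with $f_0,f_1$ continuously differentiable near $(x^*,\varphi^*)$. Then $(q,h_3,x)=(0,h_c,x^*)$ is an equilibrium for every $L$.

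**Theorem 3.** For every such controller and every such $x^*$, this equilibrium fails to be locally exponentially stable for all sufficiently large $L$.

*Proof.* Put $\gamma=1/(2L)$, write $q=(q_x,q_y)$, and let $\psi$ be the heading angle. With tildes denoting deviations, the linearized plant is
$$\dot q_x=\tilde u_3,\qquad\dot q_y=u_c\psi,\qquad\dot\psi=\omega_3,$$
$$\tfrac12(\tilde\varphi_1-\tilde\varphi_2)=\gamma q_x,\qquad\tfrac12(\tilde\varphi_1+\tilde\varphi_2)=\gamma q_y-\psi .$$
Its transfer matrix is $P(\lambda)=\mathrm{diag}\big(\gamma/\lambda,\ (\gamma u_c-\lambda)/\lambda^2\big)$.

Let $G(\lambda)$ be the transfer matrix of the linearized controller from these two outputs, and let $n_0$ be the characteristic polynomial of its state matrix. By the Schur complement formula,
$$n_1=n_0G_{11},\qquad n_2=n_0G_{22},\qquad n_3=n_0\det G$$
are polynomials. None depends on $L$. The closed-loop characteristic polynomial is
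$$\lambda^3n_0\det(I-GP)=\lambda^3n_0-\gamma\lambda^2n_1+(\gamma u_c-\lambda)(\gamma n_3-\lambda n_2).$$

If $n_3(0)=0$, it vanishes at $\lambda=0$. Otherwise, substitute $\lambda=\gamma\nu$ and divide by $\gamma^2$. As $\gamma\to0$, the result converges locally uniformly to the nonzero polynomial
$$(u_c-\nu)\big(n_3(0)-\nu n_2(0)\big).$$
By Hurwitz's theorem, the closed loop has an eigenvalue $\gamma(u_c+o(1))$, whose real part is positive for large $L$. In both cases the linearization is not Hurwitz, which excludes exponential stability [15, Cor. 4.3]. ∎

## VI. Conclusion

Nonholonomic followers with undirected sensing can track every bearing localizable formation without a compass or communication. It suffices that the leaders move at a constant velocity with nonzero horizontal part, that the formation is specified relative to their course and, in three dimensions, that the vertical is known. A switching protocol converges globally at a polynomial rate, and a time-invariant protocol converges semiglobally and exponentially. Global exponential convergence, collision avoidance from distant initial states, and directed sensing are not settled here.
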